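# SELF-PREDICTION FREEZES OR FILTERS: SYMMETRY IS THE ONLY ABSTRACTION IN ALMOST EVERY TOKEN WORLD

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant latent can fail to be a predictive state in two known ways: it can stop reading the observations, or it can hide a group element. For distributional self-prediction in almost every finite hidden Markov world with a free symmetry group $G$, we prove that there is no third way. We assume no token head, reward, decoder, pose label or recurrent update. In steady state, every nonconstant self-predictive latent determines the Bayesian belief up to a subgroup of $G$. Its past determines the entire observation past up to the same subgroup, and every subgroup occurs. Without symmetry, self-prediction therefore yields either a constant or a belief state. With symmetry, equivariance for a faithful action forces a belief state. The classification is stable: at small loss, an arbitrary history encoder is with high probability either nearly frozen or nearly a belief state up to $G$. The required loss does not depend on the encoder, its dimension or its context length. An unlabelled finite-window pose head removes both failures.

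## 1 Introduction

A latent world model chooses the target that it is asked to predict, so a perfect prediction may say nothing about the world. Anonymous (2026) show that equivariance does not resolve this. They construct two exact optima that are not predictive states, a persistent copy and a hidden trajectory gauge. They then obtain sufficiency by supplying a pose-increment anchor, an observation reconstructor and gauge closure. We ask whether their two obstructions are the only ones, and whether anything must be supplied once the encoder forgets where it started.

**Earlier guarantees use an outside target.** Teoh et al. (2025) obtain belief states from latent prediction together with a next-token head. Ni et al. (2024) note that self-prediction alone admits constants, and combine it with reward prediction or reconstruction. Gelada et al. (2019) and Subramanian et al. (2022) also use rewards. These guarantees hold in general worlds, but do not describe the solutions of self-prediction itself.

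We describe all of them in almost every finite world. Suppose the next latent depends on the next token. Then each atom of its conditional law has as its mass the probability of some set of tokens. The encoder chooses that set, may change it at every step, and need not reveal it. We show that these unlabelled numbers nevertheless determine the filter, apart from the symmetries of the world.

**Contributions.**

1. We classify the stationary self-predictive latents. Each is constant or loses exactly one subgroup of $G$ (Theorem 3.1). Equivariance then gives sufficiency without an anchor (Corollary 3.2).
2. We prove that freezing and gauge exhaust the failures of near-optimal history encoders, including time-dependent ones (Theorem 4.1). A finite-window pose head excludes both (Theorem 4.2).
3. We prove the identification theorem behind these results. Unlabelled next-token probabilities, known on any set of times of positive upper density, determine the belief at those times and the subsequent tokens, up to $G$ (Theorem 5.1).

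The trivial group is allowed throughout.

## 2 Setup: Worlds, Beliefs, and Self-Prediction

Let $G$ be a finite group, and let $\mathcal S,\mathcal W$ be finite sets with at least two elements each. The states and tokens are
$$\mathcal X=G\times\mathcal S,\qquad \mathcal O=G\times\mathcal W,\qquad n=|\mathcal X|,\quad k=|\mathcal O|,$$
with $G$ acting by left multiplication on the first factor. We write $O_t=(q_t,w_t)$ and call $q_t$ the observed pose.

A *world* $\theta=(T,E)$ consists of a transition matrix and an emission matrix, both with positive entries, such that
$$T(gx,gy)=T(x,y),\qquad E(gx,go)=E(x,o).$$
Worlds form a convex open subset $\Theta$ of an affine space. "Almost every world" refers to Lebesgue measure on $\Theta$. The stationary token law $\mu$ on $\mathcal O^{\mathbb Z}$ is $G$-invariant and ergodic, and its past tail is trivial. Given any history, every token has probability at least $c:=\min E>0$.

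**Beliefs.** The belief $b_t$ is the law of $X_{t+1}$ given the tokens up to time $t$, written as a row vector. For a token $o$, a word $u=o_1\cdots o_j$ and a set $B\subseteq\mathcal O$, put
$$D_o=\operatorname{diag}E(\cdot,o),\qquad A_o=D_oT,\qquad A_u=A_{o_1}\cdots A_{o_j},\qquad \ell_B=\sum_{o\in B}E(\cdot,o).$$
The next token lies in $B$ with probability $b_t\ell_B$. The next word is $u$ with probability $b_tA_u\mathbf 1$, and the resulting belief is proportional to $b_tA_u$. We call $B$ *nontrivial* if $\varnothing\ne B\ne\mathcal O$.

Positive matrices contract Hilbert's projective metric (Birkhoff, 1957). Hence the normalized vector $bA_u$ forgets $b$ at a uniform exponential rate in $|u|$. Every $\omega\in\mathcal O^{\mathbb Z}$ thus has a belief $b_t(\omega)$, which is continuous in $\omega_{\le t}$ and satisfies $b_t(g\omega)=g\,b_t(\omega)$. We write $\beta(u)$ for the belief after the periodic past $\cdots uuu$. It is the normalized left Perron vector of $A_u$.

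**Definition 2.1 (Stationary latents).** A *stationary latent* is a process $Z_t=F(O_{\le t})$ under $\mu$, where $F$ is a Borel map into a standard Borel space. It is *self-predictive* if some Borel kernel $P$ satisfies
$$\operatorname{Law}(Z_{t+1}\mid O_{\le t})=P(Z_t)\quad\text{a.s.}$$
It is a *predictive state* if $\operatorname{Law}(O_{>t}\mid O_{\le t})$ is a function of $Z_t$. Its *gauge group* is
$$K_F=\{g\in G: F\circ g=F\ \text{a.s.}\}.$$

Self-prediction is the condition ZP of Ni et al. (2024), without actions. We do not assume that $F$ is equivariant, continuous or recurrent.

**Definition 2.2 (Rigid worlds).** A world is *rigid* if $T$ is invertible and the following hold for all nonempty words $u,u'$ of equal length and all nontrivial $B,B'$.

- **(R1)** If $\beta(u)\ell_B=\beta(u')\ell_{B'}$, then $(u',B')=(gu,gB)$ for some $g\in G$.
- **(R2)** The matrices $A_o$ generate a Zariski-dense subgroup of $\mathrm{PGL}_n(\mathbb C)$.
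- **(R3)** If $A_u^{-1}\mathbf 1$ and $A_{u'}^{-1}\mathbf 1$ are proportional, then $u=u'$.

**Proposition 2.3.** *The non-rigid worlds form a meagre Lebesgue-null subset of $\Theta$.*

The proof is in Appendix D. Rigidity does not mention an encoder, so one exceptional set serves for all encoders, including those fitted to $\theta$.

## 3 Every exact solution is a symmetry quotient

**Theorem 3.1 (Classification).** *In a rigid world, let $Z$ be a stationary self-predictive latent that is not almost surely constant. Put $K=K_F$.*

*(a) There is a Borel decoder $D$ with $D(Z_t)\in K\,b_t$ almost surely.*

*(b) Up to null sets, $\sigma(Z_{\le t})$ is exactly the $\sigma$-algebra of $K$-invariant events of $O_{\le t}$.*

*(c) $Z$ is a predictive state if and only if $K=\{e\}$.*

*Every subgroup $K\le G$ occurs, for example for the orbit-valued latent $Z_t=K\,b_t$.*

*Proof idea.* Draw two token sequences independently given $(Z_t)_{t\ge0}$. Whenever $P(Z_t)$ is not a point mass, the two beliefs assign equal probability to two nontrivial token sets. Such times have positive density, since otherwise $Z$ is determined by the remote past. Theorem 5.1 then relates the sequences by one group element, and ergodicity places that element in $K$. See Appendix B. □

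**Corollary 3.2 (Sufficiency without an anchor).** *In a rigid world, a stationary self-predictive latent is a predictive state in each of the following cases.*

*(i) $G$ is trivial and $Z$ is nonconstant.*

*(ii) $G$ is nontrivial, $F$ is equivariant, and each $g\neq e$ moves $Z_0$ with positive probability.*

*Proof.* In both cases $Z$ is nonconstant and $K_F=\{e\}$. □

Case (ii) includes every equivariant class–pose latent $(U_t,V_t)$ with action $g(u,v)=(gu,v)$.

Part (b) also limits what self-prediction can discard. A process $Y_t=f(O_{\le t})$ is *informationally closed* if $Y_{t+1}$ is independent of $O_{\le t}$ given $Y_{\le t}$ (see Rosas et al., 2024). Identify two such processes when their pasts generate the same $\sigma$-algebra.

**Corollary 3.3 (All closed levels of description).** *In a rigid world, the nonconstant informationally closed processes correspond bijectively to the subgroups $K\le G$. A representative for $K$ is the orbit $Y_t=K\cdot(O_{t-1},O_t)$.*

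*Proof.* The process $Y$ is closed exactly when $Z_t=Y_{\le t}$ is self-predictive, so Theorem 3.1 applies. By freeness, the past of the displayed process determines the $K$-orbit of $O_{\le t}$. This process is closed by equivariance, and its gauge group is $K$. □

For $K=G$ this is the level of $(w_t,q_{t-1}^{-1}q_t)$, the canonical innovation of Anonymous (2026). The target that they supply is thus the unique coarsest nonconstant closed description of a rigid world.

## 4 Near-optima have only two obstructions

We now drop stationarity and exactness. Start the world from any initial law and write $H_t=(O_0,\dots,O_t)$. A *$\lambda$-Lipschitz model of horizon $N$* consists of:

- a Polish space $(\mathcal Z,d)$ with $d\le1$;
- arbitrary encoders $Z_t=F_t(H_t)$, for $0\le t\le N$;
- predictors $P_t:\mathcal Z\to\mathcal P(\mathcal Z)$ with $W(P_t(z),P_t(z'))\le\lambda\,d(z,z')$.

Here $W$ is the Wasserstein-1 distance. For a discrete codebook with the $0$–$1$ metric, $W$ is total variation and every predictor is $1$-Lipschitz. The only loss is
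$$\mathcal L=\frac1N\sum_{t<N}\mathbb E\,W\big(\operatorname{Law}(Z_{t+1}\mid H_t),\,P_t(Z_t)\big).$$
The *response* at time $t<N$ measures how much the next token can affect the latent:
$$r_t=\max_{o,o'}d\big(F_{t+1}(H_to),F_{t+1}(H_to')\big).$$

A continuous latent can store a whole history in negligible digits. To exclude this vacuous form of sufficiency, our decoders read the latent through an arbitrary *$\varepsilon$-quantizer* $\kappa$, meaning a map whose fibres have diameter at most $\varepsilon$. Let $\tau$ be an independent uniform time in $\{0,\dots,N-1\}$.

**Theorem 4.1 (Frozen, or sufficient up to gauge).** *Fix a rigid world, $\lambda\ge1$ and $\delta>0$. There is $\varepsilon>0$ with the following property. For every $\lambda$-Lipschitz model with $\mathcal L\le\varepsilon$ and $N\ge1/\varepsilon$, and every $\varepsilon$-quantizer $\kappa$, there are belief-valued decoders $\hat b_t$ such that, with probability at least $1-\delta$, at least one of the following holds.*

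*(I) The latent is frozen: $r_s\le\delta$ for all times $s$ with $|s-\tau|\le1/\delta$.*

*(II) Only a gauge is missing: $\min_{g\in G}\|\hat b_\tau(\kappa(Z_\tau))-g\,b_\tau\|_1\le\delta$.*

A model has an *$m$-window head* if there is a map $U$ on $\mathcal Z$ with two properties. First, $U(z)\ne U(z')$ implies $d(z,z')\ge1/\lambda$. Second,
$$U(Z_t)=f_t(O_{t-m+1},\dots,O_t)\qquad(t\ge m-1),$$
where each $f_t$ is nonconstant and $f_t(gv)\ne f_t(v)$ for all $v\in\mathcal O^m$ and $g\ne e$.

For nontrivial $G$, any equivariant pose coordinate that reads the last $m$ tokens is such a head. It may be learned and need not agree with any physical pose. The rest of the latent may read the whole history.

**Theorem 4.2 (A finite-window head removes both).** *Fix a rigid world, $\lambda\ge1$, $m\ge1$ and $\delta>0$. There is $\varepsilon>0$ such that, for every model and quantizer as in Theorem 4.1 with an $m$-window head, some decoders satisfy*
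$$\mathbb E\,\|\hat b_\tau(\kappa(Z_\tau))-b_\tau\|_1\le\delta.$$
*The decoded law of the entire observation future then has expected total-variation error at most $\delta/2$.*

*Proof idea.* Take two histories with the same quantized latent, and extend them so as to keep their latents close. As the loss tends to zero, every responsive step gives an exact equality of token-set probabilities, and Theorem 5.1 applies. At a frozen step we instead draw the two tokens independently, at no cost. This would break the conclusion of Theorem 5.1, so frozen and responsive steps cannot share a limiting trajectory. A window head cannot stay frozen, and it distinguishes $\omega$ from $g\omega$. See Appendix C. □

The hypotheses can be met. The latent $(q_t,b_t)$ with the Bayes predictor has zero loss and a $1$-window head, and its Lipschitz constant depends only on the world.

## 5 Unlabelled probabilities identify the filter

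A time $t\ge0$ is a *coincidence* of two token sequences $\omega,\omega'$ if
$$b_t(\omega)\,\ell_B=b_t(\omega')\,\ell_{B'}\quad\text{for some nontrivial }B,B'.$$

**Theorem 5.1 (Identification).** *In a rigid world, the following holds for $\mu$-almost every $\omega$ and every $\omega'\in\mathcal O^{\mathbb Z}$. If their coincidences have positive upper density, then there is one $g\in G$ such that, at every coincidence $t$,*
$$b_t(\omega')=g\,b_t(\omega)\qquad\text{and}\qquad \omega'_s=g\,\omega_s\ \text{ for all }s>t.$$

A coincidence is a single scalar equation. The second sequence, the times and the token sets are all adversarial, and they range over uncountable families. A union bound over these choices is therefore unavailable.

*Proof roadmap.* Each future coincidence is a linear constraint on $b_t(\omega)\otimes b_t(\omega')$. The span of these constraints takes only countably many values, so it recurs in a stationary limit. A recurrence transfers the constraint to a pair of periodic pasts, where (R1) applies. This gives long stretches on which $\omega'=g\omega$. By (R2), the constraints on some such stretch force the beliefs to agree exactly up to $g$. Finally, (R3) carries the agreement backward to every earlier coincidence. See Appendix A. □

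## 6 What cannot be removed

**Both obstructions occur.** The copy $Z_t=O_0$ has zero loss and is frozen. For a hidden gauge, take $G\neq\{e\}$, the stationary initial law and a nonconstant map $a:\mathcal W\to G$. Set
$$\gamma=q_0\,a(w_0)\,q_0^{-1},\qquad Z_t=\gamma\,b_t.$$
This encoder is equivariant, and the Bayes predictor gives it zero loss. In the distributional limit $t\to\infty$, the belief is independent of $\gamma$ and has a $G$-invariant law. Hence $Z_t$ is also independent of $\gamma$ in that limit. Both examples depend forever on the first observation, as do those of Anonymous (2026).

**The predictor must output a distribution.** With $P_t(z)=\delta_{\Phi(z)}$, our loss is the autonomous loss of Anonymous (2026) with uniform weights. The triangle inequality then gives $\mathcal L\ge c\,\mathbb Er_\tau$, so a small loss forces freezing.

Matching only the conditional mean also fails. If $k>n$, choose $\varphi\ne0$ with $E\varphi=0$. Then $Z_t=\varphi(O_t)$ is nonconstant and has conditional mean zero. It takes finitely many values, so it cannot determine the orbit of the atomless belief (Corollary A.3).

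**Exceptional worlds exist.** Append an independent fair bit to each token. The new world is still positive and equivariant. The bit is a nonconstant self-predictive latent that is independent of the future.

**Atomless observations defeat the theorem.** Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. If the $n$ emission laws are atomless, it gives a set $B$ of probability $1/2$ in every state. The latent $\mathbf 1\{O_t\in B\}$ is then self-predictive and independent of the future.

## 7 Related work

**Self-prediction.** Our loss is the ideal ZP loss of Ni et al. (2024), in the Wasserstein–Lipschitz form used by Gelada et al. (2019). Ni et al. also distinguish distributional prediction from mean prediction. Huang (2026) interprets probabilistic joint-embedding models as hidden Markov models. Klindt et al. (2026) and Mikulasch & Zenke (2026) identify latents without a decoder under Gaussian assumptions. Our encoders act on partially observed histories, and their latent law is unconstrained.

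**Shortcuts and gauges.** Sobal et al. (2022) exhibit persistent-noise shortcuts. The closest work is Anonymous (2026), from which we take the two failure modes and the canonical innovation. That paper proves that the failures exist in particular worlds. Theorem 4.1 proves that, for distributional self-prediction, they are exhaustive in almost every world.

**Lumpability and closure.** Lumpability goes back to Kemeny & Snell (1960), and symmetry quotients are standard examples. Gurvits & Ledoux (2005) show that lumpable finite chains are nowhere dense. A finite chain has finitely many partitions, whereas we treat all measurable partitions of infinite pasts. Rosas et al. (2024) organize closed levels of description into a hierarchy. Corollary 3.3 computes that hierarchy in almost every world of our class.

**Borrowed techniques.** Classifying factors through conditionally independent copies follows Veech (1982) and del Junco & Rudolph (1987). Lemma A.2 adapts the principle that a strongly irreducible random product charges no proper subspace (Furstenberg, 1963). Lemma A.1 is an exact algebraic analogue of the closing lemmas of hyperbolic dynamics.

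## 8 Limitations and conclusion

The results concern finite, positive, uncontrolled worlds with free actions. Rigidity is a countable list of conditions, and we give no finite test for it. The threshold $\varepsilon$ comes from compactness: we prove no rate, and it may be very small for large vocabularies. The loss involves a conditional law, so one-sample training losses are only surrogates for it. We make no claim about optimization.

Within this scope, a self-predictive latent either stops reading or performs Bayesian filtering up to a symmetry. In steady state, a latent that stops reading is constant. Equivariance for a faithful action then rules out both the constant and the gauge.

## References

Anonymous. Equivariance transports, closure completes: Gauge obstructions in latent world models. Submission to ICLR 2027, 2026.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

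A. del Junco and D. Rudolph. On ergodic actions whose self-joinings are graphs. *Ergodic Theory Dynam. Systems*, 7, 1987.

H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 1963.

C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. In *ICML*, 2019.

L. Gurvits and J. Ledoux. Markov property for a function of a Markov chain: A linear algebra approach. *Linear Algebra Appl.*, 404, 2005.

Y. Huang. Your probabilistic JEPA is secretly a hidden Markov model. arXiv:2608.13621, 2026.

J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

F. A. Mikulasch and F. Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026.

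T. Ni et al. Bridging state and history representations: Understanding self-predictive RL. In *ICLR*, 2024.

F. E. Rosas et al. Software in the natural world: A computational approach to hierarchical emergence. arXiv:2402.09090, 2024.

V. Sobal et al. Joint embedding predictive architectures focus on slow features. arXiv:2211.10831, 2022.

J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 23, 2022.

J. Teoh et al. Next-latent prediction transformers learn compact world models. arXiv:2511.05963, 2025.

W. A. Veech. A criterion for a process to be prime. *Monatsh. Math.*, 94, 1982.

## A Proof of the identification theorem

Appendices A–C assume a rigid world. Write $\omega(s,t]=\omega_{s+1}\cdots\omega_t$, $b_t=b_t(\omega)$ and $b'_t=b_t(\omega')$.

### A.1 Constraint spaces

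Let $(\omega,\omega',\zeta)$ be a stationary process, where $\omega,\omega'$ are token sequences and $\zeta_t$ lies in a fixed finite subset of $\mathbb R^n\otimes\mathbb R^n$. Define
$$M_{s,t}=A_{\omega(s,t]}\otimes A_{\omega'(s,t]},\qquad L_s=\operatorname{span}\{M_{s,t}\zeta_t:t\ge s\}.$$
The process $L_s$ is stationary. It takes countably many values, since each value is spanned by finitely many members of a fixed countable set.

For $s\le t$ we have $L_s\supseteq M_{s,t}L_t$, and so $\dim L_s\ge\dim L_t$. The two dimensions have the same law. Therefore
$$L_s=M_{s,t}L_t\quad\text{a.s.}\tag{1}$$
Also, $(b_s\otimes b'_s)M_{s,t}$ is a positive multiple of $b_t\otimes b'_t$. Hence, if $(b_t\otimes b'_t)\zeta_t=0$ for all $t$, then $b_s\otimes b'_s$ annihilates $L_s$.

### A.2 Closing

A *mark* $\xi_t$ is either blank or a pair $(B,B')$ of nontrivial sets. A triple $(\omega,\omega',\xi)$ is *valid* if $\xi_t=(B,B')$ always implies $b_t\ell_B=b'_t\ell_{B'}$. The valid triples form a closed shift-invariant set.

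**Lemma A.1 (Closing).** *Under any stationary law on valid triples, the following holds almost surely on the event that $\xi_0$ is not blank. For some $g\in G$, we have $\omega'_t=g\omega_t$ for all $t\ge1$, and every nonblank mark at a time $t\ge0$ has the form $(B,gB)$.*

*Proof.* Put $\zeta_t=\ell_B\otimes\mathbf 1-\mathbf 1\otimes\ell_{B'}$ if $\xi_t=(B,B')$, and $\zeta_t=0$ otherwise. By validity, $b_0\otimes b'_0$ annihilates $L_0$. Since $L_0$ takes countably many values, Poincaré recurrence gives infinitely many $j\ge1$ with $L_j=L_0$, almost surely.

Fix such a $j$, and put $u=\omega(0,j]$ and $u'=\omega'(0,j]$. By (1), $L_0$ is invariant under $A_u\otimes A_{u'}$. It contains $\zeta_0$, so
$$(b_0A_u^{\,i}\otimes b'_0A_{u'}^{\,i})\,\zeta_0=0\qquad(i\ge0).$$
Normalize both factors and let $i\to\infty$. If $\xi_0=(B,B')$, Perron's theorem gives $\beta(u)\ell_B=\beta(u')\ell_{B'}$. By (R1), $(u',B')=(gu,gB)$ for some $g$.

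The action on tokens is free, so $g$ is determined by $(\omega_1,\omega'_1)$ and does not depend on $j$. Thus $\omega'_t=g\omega_t$ for all $t\ge1$. The same argument applies at every later marked time, and freeness forces the same $g$. □

### A.3 Spanning

**Lemma A.2 (Spanning).** *Let $V$ be the space of symmetric tensors or the space of antisymmetric tensors. In Section A.1, suppose that $\omega'=\omega$ has law $\mu$ and that $\zeta_t\in V$. Then $L_0\in\{0,V\}$ almost surely.*

*Proof.* Fix a subspace $0\ne L\subsetneq V$. Let $\mathcal R$ be its countable orbit under the group generated by the maps $A_o\otimes A_o$. In the stationary hidden Markov model, $(X_{t+1},M_{0,t}^{-1}L)$ is a Markov chain on $\mathcal X\times\mathcal R$. It makes the move
$$(x,L')\longrightarrow\big(y,(A_o\otimes A_o)^{-1}L'\big)$$
with probability $E(x,o)T(x,y)>0$. If $\pi$ is the stationary law of $T$, then the measure giving mass $\pi(x)$ to each $(x,L')$ is invariant.

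Suppose the chain had a positive recurrent class. The restriction of this measure to the class is subinvariant, and is therefore a multiple of the class's stationary law. Its total mass is finite, so the class is finite. The class is also closed, so its subspaces are permuted by every $A_o\otimes A_o$. A finite-index subgroup then fixes a proper nonzero subspace of $V$. That subgroup is Zariski dense, by (R2) and connectedness of $\mathrm{PGL}_n$. This contradicts the irreducibility of $\mathrm{Sym}^2\mathbb C^n$ or of $\wedge^2\mathbb C^n$.

No state is positive recurrent. Hence $\mu(M_{0,t}^{-1}L=L')\to0$ for every $L'$. By (1), for any finite family $\mathcal F$ of subspaces,
$$\mathbb P(L_0=L)\le\mu(M_{0,t}^{-1}L\in\mathcal F)+\mathbb P(L_t\notin\mathcal F).$$
Let $t\to\infty$, use stationarity, and then let $\mathcal F$ exhaust the values of $L_0$. This gives $\mathbb P(L_0=L)=0$. There are only countably many values to exclude. □

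**Corollary A.3.** *For each nonzero quadratic form $Q$, we have $\mu(Q(b_0)=0)=0$. In particular, the law of $b_0$ has no atoms, and $b_0$ almost surely has trivial stabilizer in $G$.*

*Proof.* Regard $Q$ as a symmetric tensor and take $\zeta_t=Q\cdot\mathbf 1\{Q(b_t)=0\}$. On the event $Q(b_0)=0$, Lemma A.2 gives $L_0=V$ almost surely. But $b_0\otimes b_0$ annihilates $L_0$ and does not annihilate $\mathbf 1\otimes\mathbf 1$. So the event is null.

Squaring linear forms shows that each linear hyperplane is null. Each single belief lies in a hyperplane, as does the fixed space of each $g\ne e$. □

### A.4 Proof of Theorem 5.1

No nontrivial $B$ has $\ell_B$ proportional to $\mathbf 1$. Otherwise (R1) would fail with $B'=B$ and two one-letter words from different orbits.

Consider the countable family of quadratic forms
$$Q(b)=(b\ell_B)(bC\mathbf 1)-(b\mathbf 1)(bC\ell_{B'}),\qquad C=A_uA_{u'}^{-1}.\tag{2}$$
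By the ergodic theorem and Corollary A.3, almost every $\omega$ has two properties. Its forward empirical measures converge to $\mu$, and no nonzero form in (2) vanishes at any $b_t(\omega)$. Fix such an $\omega$, and any $\omega'$ as in the theorem.

**Step 1: find a spanning pattern.** Mark each coincidence with one witnessing pair, and leave all other times blank. Take a weak limit $\nu$ of the empirical measures of $(\omega,\omega',\xi)$, along a subsequence realizing the upper density. The law $\nu$ is stationary and is supported on valid triples. Its first marginal is $\mu$, and $\xi_0$ is nonblank with positive probability.

Under $\nu$, apply Lemma A.2 to the first sequence and the antisymmetric tensors
$$\zeta_t=\ell_B\otimes\mathbf 1-\mathbf 1\otimes\ell_B\quad\text{if }\xi_t=(B,B'),\qquad \zeta_t=0\quad\text{otherwise}.$$
These are nonzero at marked times. Together with Lemma A.1, this gives $g\in G$, $j\ge1$ and a finite pattern of tokens and marks, of positive $\nu$-probability, in which:

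- $\omega'(0,j]=g\,\omega(0,j]$;
- every nonblank mark in $[0,j]$ has the form $(B,gB)$;
- the tensors $(A_{\omega(0,t]}\otimes A_{\omega(0,t]})\zeta_t$, for $0\le t\le j$, span all antisymmetric tensors.

The pattern is a clopen event. It therefore occurs in the original triple, starting at arbitrarily large times $s$.

**Step 2: the beliefs meet.** Replace $\omega'$ by $g^{-1}\omega'$ and each $B'$ by $g^{-1}B'$. This preserves the coincidences, so we may assume $g=e$. At each occurrence $s$ of the pattern, validity shows that $b_s\otimes b'_s$ annihilates every antisymmetric tensor. Hence $b'_s=b_s$.

**Step 3: go backward.** Let $t<s$ be a coincidence with sets $B,B'$. Put $u=\omega(t,s]$, $u'=\omega'(t,s]$ and $C=A_uA_{u'}^{-1}$. Since $b'_s=b_s$, the vector $b'_t$ is proportional to $b_tC$. The coincidence says that the form (2) vanishes at $b_t$. By the choice of $\omega$, this form is identically zero.

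The linear polynomial $b\mathbf 1$ therefore divides $(b\ell_B)(bC\mathbf 1)$. It does not divide the first factor, so $C\mathbf 1$ is proportional to $\mathbf 1$. Equivalently, $A_{u'}^{-1}\mathbf 1$ is proportional to $A_u^{-1}\mathbf 1$. By (R3), $u=u'$. Thus $C=I$ and $b'_t=b_t$. Letting $s\to\infty$ gives $\omega'_{>t}=\omega_{>t}$. □

## B Proof of the classification

We prove Theorem 3.1. Almost surely, at every time,
$$P(Z_t)=\sum_o(b_t\ell_{\{o\}})\,\delta_{F(O_{\le t}o)}.\tag{3}$$
Iterating self-prediction shows that $Z_{\ge t}$ is independent of $O_{\le t}$ given $Z_t$. Call $t$ *active* if $P(Z_t)$ is not a point mass.

**Step 1: active times have positive density.** Suppose time $0$ is almost surely inactive. Then $Z_0$ is a function of $Z_{-j}$ for every $j$, and is therefore constant by tail triviality. So time $0$ is active with positive probability, and the ergodic theorem gives the claim.

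**Step 2: compare two copies.** Put $\mathcal G=\sigma(Z_{\ge0})$. Draw $\omega,\omega'$ independently from the conditional law of the tokens given $\mathcal G$. Both have law $\mu$, and they have the same $Z_t$ for $t\ge0$.

At an active time $t\ge0$, choose an atom of $P(Z_t)$. Formula (3) writes its mass, which lies in $(0,1)$, both as $b_t\ell_B$ and as $b'_t\ell_{B'}$. Thus $t$ is a coincidence. Theorem 5.1 gives a random $g$ such that
$$b'_t=gb_t,\qquad\omega'_{>t}=g\omega_{>t}\qquad\text{at every active }t\ge0.\tag{4}$$
By freeness, $g$ is a measurable function of the two sequences.

**Step 3: every time is active.** Otherwise, by ergodicity, the event $J$ that time $0$ is active and time $1$ is inactive has positive probability. This event belongs to both $\mathcal G$ and $\sigma(O_{\le1})$.

On $J$, (4) shows that the two copies have the same orbit label $w_2$. So the law of $w_2$ given $\mathcal G$ is a point mass on $J$.

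On the other hand, $Z_2$ is determined by $Z_1$ on $J$, and the law of $Z_{\ge2}$ given $O_{\le2}$ depends only on $Z_2$. Hence, on $J$, the token $O_2$ is independent of $\mathcal G$ given $O_{\le1}$. Each token then has probability at least $c$ given $\mathcal G$. Since $|\mathcal W|\ge2$, this is a contradiction. Thus (4) holds at $t=0$ almost surely.

**Step 4: $g$ lies in $K$.** After composing with a Borel injection, assume that $F$ takes values in $[0,1]$. Let $F^{(t)}$ be its conditional expectation given the last $t$ tokens. By martingale convergence, $\|F-F^{(t)}\|_{L^1}\to0$.

Fix $\gamma\in G$. On the event $\{g=\gamma\}$, the sequences $\omega'$ and $\gamma\omega$ share the tokens at times $1,\dots,t$. Both sequences have law $\mu$, and $F(\omega'_{\le t})=F(\omega_{\le t})$. Therefore
$$\mathbb E\big[\mathbf 1\{g=\gamma\}\,|F(\omega_{\le t})-F(\gamma\omega_{\le t})|\big]\le2\|F-F^{(t)}\|_{L^1}\longrightarrow0.$$
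By the mean ergodic theorem, the Cesàro averages of the left side converge to $\mathbb P(g=\gamma)\,\|F-F\circ\gamma\|_{L^1}$. Hence $g\in K$ almost surely.

**Step 5: parts (a) and (b).** The two conditionally independent copies of the orbit $Kb_0$ coincide, so this orbit is $\mathcal G$-measurable. It is also a function of $O_{\le0}$. Given $Z_0$ it is thus independent of itself, and so it is a function of $Z_0$. Choosing its lexicographically first member proves (a).

In the same way, $Z_{\ge0}$ determines the $K$-orbit of $O_{\ge1}$. By stationarity and finiteness of $K$, the whole process $Z$ determines the $K$-orbit of the whole token sequence. In particular, it determines the $K$-orbit of $O_{\le0}$. Since $Z_{>0}$ is independent of $O_{\le0}$ given $Z_{\le0}$, that orbit is a function of $Z_{\le0}$. Conversely, $Z_{\le0}$ is $K$-invariant. This proves (b).

**Step 6: part (c) and realization.** If $K=\{e\}$, then (a) gives sufficiency. Conversely, suppose $Z$ is predictive and $\gamma\in K$. Then $b_0$ and $\gamma b_0$ almost surely give the same future law. The vectors $A_u\mathbf 1$ span an invariant subspace, which is $\mathbb R^n$ by (R2). So $\gamma b_0=b_0$, and Corollary A.3 gives $\gamma=e$.

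Finally, the law of $b_{t+1}$ given the past is an equivariant function of $b_t$. Hence $Kb_t$ is self-predictive for every subgroup $K$. By Corollary A.3, it is nonconstant and its gauge group is exactly $K$. □

## C Proofs of the stability theorems

If either theorem fails, there is a sequence of counterexamples with $\varepsilon=\varepsilon_i\to0$. We suppress $i$, and pass to subsequences without comment. The probability that $\tau$ is within a fixed distance of $0$ or $N$ tends to zero, so we ignore that event.

### C.1 A coupling and its limit

We may assume that $r_\tau$ converges in law to some $r_*$. By a diagonal argument, choose $\eta=\eta_i\to0$ such that
$$\mathbb P(r_\tau\le\eta)\to\mathbb P(r_*=0).$$

Draw $H_\tau$ and $H'_\tau$ independently given $(\tau,\kappa(Z_\tau))$. Extend both histories one token at a time, each according to its own conditional law. Let $r_s$ refer to the first history, and put $\iota_s=\mathbf 1\{r_s\le\eta\}$. At each time $s\ge\tau$:

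- if $\iota_s=1$, draw the two next tokens independently;
- if $\iota_s=0$, couple them so as to minimize the expected distance between the next latents.

Each history has the law of the world and is independent of $\tau$. Given $(\tau,\kappa(Z_\tau))$, the belief $b'_\tau$ is independent of the entire first trajectory. It is therefore a randomized decoder. Fixing its best value for each time and cell gives a deterministic decoder with no larger expected error. It suffices to prove both theorems for $b'_\tau$.

Let $e_s,e'_s$ be the Wasserstein prediction errors at the two histories. Let $\Delta_s$ be the Wasserstein distance between their next-latent laws. Then
$$\Delta_s\le e_s+e'_s+\lambda\,d(Z_s,Z'_s),\qquad \mathbb E[d(Z_{s+1},Z'_{s+1})\mid\tau,H_s,H'_s]\le\Delta_s+\eta.$$
The second inequality also holds at independent steps, because redrawing the first latent moves it by at most $r_s\le\eta$.

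We have $d(Z_\tau,Z'_\tau)\le\varepsilon$. Each of $e_{\tau+j},e'_{\tau+j}$ has mean at most $\varepsilon$. Induction on $j$ gives
$$\mathbb E\,d(Z_{\tau+j},Z'_{\tau+j})\to0,\qquad\mathbb E\Delta_{\tau+j}\to0\qquad\text{for each fixed }j\ge0.\tag{5}$$

Shift time so that $\tau$ becomes $0$, and pad the sequences arbitrarily. Take a weak limit $(\omega,\omega',r,\iota)$ in the compact product space. It has the following properties.

- The process $(\omega,r)$ is stationary, because $\tau$ is uniform.
- The sequence $\omega$ has law $\mu$, because the hidden chain mixes.
- The beliefs converge jointly to $b_s(\omega)$ and $b_s(\omega')$, by uniform forgetting.
- Almost surely $\iota_s=\mathbf 1\{r_s=0\}$. Indeed, $\iota_s=1$ forces $r_s=0$, and the two events have equal probability by the choice of $\eta$.

**Lemma C.1.** *In the limit, almost surely one of the following holds. Either $r_s=0$ for all $s$, or there is $g\in G$ with $b'_0=gb_0$ and $\omega'_{>0}=g\omega_{>0}$.*

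*Proof.* Put $\Gamma_s=\min|b_s\ell_B-b'_s\ell_{B'}|$, where the minimum is over nontrivial $B,B'$. We first show that, in each model,
$$r_s\min(\Gamma_s,c)\le2k\,\Delta_s.\tag{6}$$
Assume $r_s>0$. Choose two possible next latents $z_1,z_2$ of the first history at distance $r_s$. On the possible next latents of both histories, the function $d(\cdot,z_1)$ takes at most $2k$ values, including $0$ and $r_s$. It therefore omits some interval $(a,a+r_s/(2k))\subset[0,r_s]$.

Let $B$ and $B'$ be the sets of tokens that lead, from the respective histories, to a value at most $a$. The set $B$ is nontrivial. Moving mass across the omitted interval costs at least $r_s/(2k)$ per unit, so
$$|b_s\ell_B-b'_s\ell_{B'}|\le2k\Delta_s/r_s.$$
The left side is at least $\Gamma_s$ if $B'$ is nontrivial, and at least $c$ otherwise. This proves (6).

By (5) and (6), in the limit every $s\ge0$ with $r_s>0$ is a coincidence. On $\{r_0>0\}$ these times almost surely have positive density, by the ergodic theorem for stationary processes. Theorem 5.1 gives the second alternative on that event.

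It remains to show that $r_0=0$ forces $r\equiv0$. In each model, the event $\{\iota_0=0,\iota_1=1\}$ is decided before the tokens at time $2$ are drawn. On this event they are drawn independently. Passing to the limit gives
$$\mathbb P(\iota_0=0,\ \iota_1=1,\ \omega'_2\notin G\omega_2)\ \ge\ c^2\,\mathbb P(\iota_0=0,\ \iota_1=1).$$
The left side is zero by the previous paragraph. Hence $\mathbb P(r_0>0,r_1=0)=0$. By stationarity, $\mathbf 1\{r_s>0\}$ is almost surely constant in $s$. □

### C.2 Proof of Theorem 4.1

By Lemma C.1, the closed event
$$\Big\{\max_{|s|\le1/\delta}r_s\ge\delta,\quad\min_g\|b'_0-gb_0\|_1\ge\delta\Big\}$$
is null in the limit. By the portmanteau theorem, its probability tends to zero along the models. This contradicts their choice as counterexamples. □

### C.3 Proof of Theorem 4.2

Only the partition of $\mathcal O^m$ induced by $f=f_{\tau+m}$ matters, and there are finitely many partitions. Include it as a coordinate of the limit. By (5) and the separation property of $U$,
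$$f(\omega(0,m])=f(\omega'(0,m])\quad\text{a.s. in the limit.}\tag{7}$$

In each model, consider a second coupling that draws all of the next $m$ token pairs independently whenever $\iota_0=1$. The two couplings can be built to agree through time $m$, unless $\iota_0=1$ and $\iota_s=0$ for some $0<s<m$. The proof of Lemma C.1 shows that the probability of this exception tends to zero.

Under the second coupling, given $\tau$ and the event $\iota_0=1$, each pair of $m$-words has probability at least $c^{2m}$. Since $f$ is nonconstant, (7) fails in the limit with probability at least $c^{2m}\,\mathbb P(r_0=0)$. Hence $r_0>0$ almost surely.

Lemma C.1 now gives $b'_0=gb_0$ and $\omega'_{>0}=g\omega_{>0}$. Equation (7) forces $g=e$. Thus $\mathbb E\|b'_\tau-b_\tau\|_1\to0$, a contradiction. The total-variation bound follows because the future law is the image of the belief under a Markov kernel. □

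## D Almost every world is rigid

We prove Proposition 2.3. The zero set of a nonzero real-analytic function on the connected set $\Theta$ is null and nowhere dense. There are countably many conditions, so it suffices to confine each failure to such a zero set. Let $\Pi$ be the matrix with all entries $1/n$. The choice $T=(1-\eta)I+\eta\Pi$, with $0<\eta<1$, shows that $\det T\not\equiv0$.

### D.1 Condition (R1)

Fix $u,u',B,B'$. The function $\beta(u)\ell_B-\beta(u')\ell_{B'}$ is analytic, because Perron eigenvalues are simple. Suppose it vanishes on all of $\Theta$. Translate $(u,B)$ and $(u',B')$ separately so that both words end in pose $e$. We show that the two pairs are then equal.

The identity extends by continuity to boundary parameters at which $T$ is positive and $E\ge0$ has no zero column. Indeed, each row of $A_u$ is then zero or positive, and some row is positive. Its dominant eigenvalue is therefore still simple.

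Choose a surjection $\sigma:\mathcal S\to\{-1,1\}$ and a number $0<\eta<1$. Choose positive product distributions $\nu_i=\alpha_i\otimes\rho_i$ on $G\times\mathcal W$, for $i=\pm1$. Set
$$T\big((p,s),(ph,s')\big)=\frac{1+\eta\,\sigma(s)\sigma(s')}{2\,|\sigma^{-1}(\sigma(s'))|}\,\alpha_{\sigma(s')}(h),\qquad E\big((p,s),(q,w)\big)=\mathbf 1\{q=p\}\,\rho_{\sigma(s)}(w).$$
The pose is now observed exactly. The innovations $J_t=(q_{t-1}^{-1}q_t,w_t)$ are emitted by a two-state chain, with emission laws $\nu_{\pm1}$. The posterior mean $x_t\in[-1,1]$ of its current sign obeys
$$x_t=\phi_{J_t}(\eta x_{t-1}),\qquad\phi_j(y)=\frac{(1+y)\nu_1(j)-(1-y)\nu_{-1}(j)}{(1+y)\nu_1(j)+(1-y)\nu_{-1}(j)}.$$
Each $\phi_j$ is strictly increasing. When $q_0=e$, the next token lies in $B$ with probability
$$\tfrac12\big[(1+\eta x_0)\,\nu_1(B)+(1-\eta x_0)\,\nu_{-1}(B)\big].\tag{8}$$

First take $\nu_1=\nu_{-1}$, and let this distribution tend to an arbitrary point mass. The identity gives $B=B'$.

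Next choose $\nu_{\pm1}$ such that $\nu_1(B)\ne\nu_{-1}(B)$ and the ratios $\nu_1(j)/\nu_{-1}(j)$ are distinct. This is possible because it only requires avoiding finitely many nonzero polynomials. Take $\eta$ so small that the intervals $\phi_j([-\eta,\eta])$ are disjoint.

The probability (8) now determines $x_0$. In turn, $x_0$ determines $J_0$ and $x_{-1}$, and by induction all past innovations. The two periodic pasts thus have the same innovations and the same final pose. Hence $u=u'$.

### D.2 Condition (R2)

Choose tokens $o,o'$ in different orbits. Put $y_x=\log(E(x,o)/E(x,o'))$ and $Y=\operatorname{diag}(y_x)$. The rows $E((e,s),\cdot)$ are arbitrary positive probability vectors, and the action is free. So $(y_x)$ can be any real vector. Outside a proper analytic subset, the differences $y_x-y_{x'}$ for $x\ne x'$ are therefore distinct and nonzero.

For $T=(1-\eta)I+\eta\Pi$ and $x\ne x'$,
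$$(T^{-1}YT)_{xx'}=\eta\,(y_x-y_{x'})/n+O(\eta^2).$$
So, outside another proper analytic subset, $T^{-1}YT$ has no zero off-diagonal entry.

For the remaining worlds, consider the Zariski closure in $\mathrm{GL}_n(\mathbb C)$ of the group generated by the token matrices. It contains
$$A_oA_{o'}^{-1}=e^Y\qquad\text{and}\qquad A_{o'}^{-1}A_o=T^{-1}e^YT.$$
A polynomial evaluated at $e^{tY}$ is a finite exponential sum in $t$ with real exponents. If it vanishes at all integers, it vanishes identically. Hence the Lie algebra of the closure contains $Y$, and likewise $T^{-1}YT$.

This Lie algebra is invariant under $\operatorname{ad}Y$, so it contains every $\operatorname{ad}Y$-eigencomponent of $T^{-1}YT$. These include nonzero multiples of all off-diagonal matrix units, which generate $\mathfrak{sl}_n$. This proves (R2).

### D.3 Condition (R3)

Fix distinct words $u,u'$ of equal length. The vector $A_u^{-1}\mathbf 1\wedge A_{u'}^{-1}\mathbf 1$ is a rational function on the affine hull of $\Theta$. It suffices to make it nonzero at one point of that hull, where $T$ need not be positive.

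Choose a positive $E$ whose columns are pairwise non-proportional. This is possible because $|\mathcal S|\ge2$ leaves two rows unconstrained. Take
$$T^{-1}=\eta I+(1-\eta)\Pi,\qquad 0<\eta<1.$$
Then $T$ is equivariant and has unit row sums. Every vector $A_v^{-1}\mathbf 1$ is positive. After normalization to mean one, it lies within $n\eta$ of $\mathbf 1$ in each coordinate.

If $u=vo$, then $TA_u^{-1}\mathbf 1=D_o^{-1}A_v^{-1}\mathbf 1$. For small $\eta$, the ray of this vector is close to the ray of $D_o^{-1}\mathbf 1$, uniformly in $v$. The latter rays are distinct for distinct $o$. So the ray of $A_u^{-1}\mathbf 1$ determines the last letter $o$, and then the ray of $A_v^{-1}\mathbf 1$. By induction, it determines $u$ among words of the same length. The rational function is therefore nonzero, which completes the proof. □
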